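# Periodic Relaxation for the Nonsymmetric Uzawa Algorithm: Acceleration and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Uzawa algorithm for nonsymmetric saddle point problems when its two relaxation parameters may vary. Let the leading form have coercivity constant 1 and continuity constant $L\ge2$, and let $K$ be the ratio of the continuity and inf-sup constants of the constraint. The convergence factor of Bacuta, McCracken and Shu corresponds to about $2L^2(K^2+1)$ steps for each reduction of the error by a factor $e$. Without changing the recursion, we construct periodic real parameters that lower this asymptotic count to $O(L^2+H^{1/4}LK)$, where $H\le L$ bounds the symmetric part of the leading form. For bounded $H$, as in the Oseen problem, no real parameters give a better worst-case order, even if chosen adaptively. If $H^{1/4}K=o(L)$, the optimal count is $(4+o(1))L^2$. For arbitrary $H$ we also obtain $O_\varepsilon(L^2+L^{1+\varepsilon}K)$ with real parameters and $O(L(K+\log L))$ with complex ones. The parameters are computed from a priori bounds. They are large and of both signs, and all results assume exact arithmetic.

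*Mathematics Subject Classification.* 65F10, 65J10, 65N22.

*Key words and phrases.* Uzawa algorithm, nonsymmetric saddle point problem, variable relaxation, Schur complement, worst-case convergence factor.

## 1. Introduction

We ask how much the inexact Uzawa algorithm for nonsymmetric saddle point systems can gain from variable relaxation parameters. The algorithm goes back to [1] and was analyzed in the nonsymmetric case by Bramble, Pasciak and Vassilev [5]. Bacuta, McCracken and Shu [3, Theorem 3.5] proved a sharper estimate on Hilbert spaces. If their convergence factor is written as $e^{-1/N}$, then in the worst case $N\sim2L^2(K^2+1)$ for large $L$. Here $L$ is the ratio of the continuity and coercivity constants of the leading form, and $K^2$ is the condition number of the symmetric Schur complement.

To improve this factor, they proposed a residual reduction method that changes both parameters at each step. Its one-step estimate [3, Theorem 4.1] uses a norm that also changes, so it does not by itself give a convergence factor. Variable parameters were studied by Hu and Zou [6] for symmetric problems and by Shen and Xiang [11] for nonsymmetric ones. The bound in [11] for the inexact algorithm does not improve the order $L^2K^2$.

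Let $N_{\mathbb R}$ be the best worst-case value of $N$ over all real parameter choices, and let $H\le L$ bound the symmetric part of the leading form. For $L\ge2$ we prove
$$
c\,(L^2+LK)\le N_{\mathbb R}\le \min\bigl\{C(L^2+H^{1/4}LK),\ C_\varepsilon(L^2+L^{1+\varepsilon}K)\bigr\}.
$$
We also prove that $N_{\mathbb R}=(4+o(1))L^2$ when $H^{1/4}K=o(L)$. In this range the inf-sup constant disappears from the leading term. Constant parameters, by comparison, cannot do better than order $L^2K$. Our upper bounds use large parameters of both signs and hold in exact arithmetic.

Several ideas come from other work. Acceleration by a cycle of parameters is classical for Richardson's method [15]. Closest to our approach is that of Shugart and Altschuler [12], who accelerate gradient descent-ascent by pairs of steps that cancel to first order, and who also consider complex steps. They treat convex-concave functions, for which the leading block is symmetric. We nest cancellations of this kind so that Uzawa steps reproduce the Newton–Chebyshev polynomials of [4, 8].

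For strongly monotone problems with consensus constraints, methods with momentum and inner Chebyshev iterations attain the optimal order $LK$ [7]. We show that the unmodified Uzawa recursion reaches this order with real parameters if $H$ is bounded and $K\ge L$, and with complex parameters if $K\ge\log L$.

Section 2 fixes the notation and the polynomials of the Schur complement that we need. Section 3 shows how Uzawa steps reproduce these polynomials. Section 4 contains the periodic algorithm and the main convergence theorem, and Section 5 contains the lower bounds. Section 6 applies the results to discrete Oseen problems.

## 2. Schur Complements and Chebyshev Polynomials

Let $\mathbf V$ and $Q$ be real Hilbert spaces with norms $|\cdot|=a_0(\cdot,\cdot)^{1/2}$ and $\|\cdot\|$, and with Riesz maps $A_0:\mathbf V\to\mathbf V^*$ and $C_0:Q\to Q^*$. We consider bilinear forms $a$ and $b$ such that
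$$
|v|^2\le a(v,v)\le H|v|^2,\qquad |a(u,v)|\le L|u|\,|v|,\qquad u,v\in\mathbf V, \tag{2.1}
$$
$$
m\|q\|\le\sup_{v\ne0}\frac{b(v,q)}{|v|}\le M\|q\|,\qquad q\in Q. \tag{2.2}
$$
Here $1\le H\le L$ and $0<m\le M$, and we put $K=M/m$. The constant $L$ is called $M_a$ in [3]. The choice $H=L$ is always admissible and gives the hypotheses of that paper.

Let $A:\mathbf V\to\mathbf V^*$ and $B:\mathbf V\to Q^*$ be the operators of $a$ and $b$. For $f\in\mathbf V^*$ and $g\in Q^*$, we seek the unique solution of
$$
Au+B^*p=f,\qquad Bu=g. \tag{2.3}
$$
We denote by $\mathcal P$ the class of all such problems with given $L,H,m,M$.

Set $\mathcal A=A_0^{-1}A$, $\mathbf V_0=\ker B$ and $\mathbf V_1=\mathbf V_0^\perp$. We use two facts from [2] and [3, Lemma 2.1]. First, $A_0^{-1}B^*$ maps $Q$ onto $\mathbf V_1$, with $m\|q\|\le|A_0^{-1}B^*q|\le M\|q\|$. Second, the Schur complement
$$
S=A_0^{-1}B^*C_0^{-1}B
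$$
is symmetric on $\mathbf V$, vanishes on $\mathbf V_0$, and has spectrum in $[m^2,M^2]$ on $\mathbf V_1$.

From now on $(\cdot,\cdot)$ denotes the inner product $a_0$. Spaces are complexified when needed, with the inner product linear in its first argument. The letters $c$ and $C$ without subscripts denote positive absolute constants, which may change from line to line.

The scaled Newton recursion [4, 8] starts from $\varphi_0(\lambda)=\lambda/M^2$ and $\delta_0=K^{-2}$, and sets
$$
\varphi_{j+1}=b_j\varphi_j-c_j\varphi_j^2,\qquad b_j=\frac4{1+\delta_j},\qquad c_j=\frac4{(1+\delta_j)^2},\qquad\delta_{j+1}=c_j\delta_j. \tag{2.4}
$$
We recall its basic property.

**Lemma 2.1.** *Each $\varphi_j$ vanishes at $0$ and maps $[m^2,M^2]$ into $[\delta_j,1]$. Given $0<\eta\le1/2$, let $n=2^J$ be the smallest power of two with $n\ge\frac K2\log(4/\eta)$. Then $2\le n\le K\log(4/\eta)$, and $X=\varphi_J(S)$ satisfies*
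$$
X=0\ \text{ on }\mathbf V_0,\qquad(1-\eta)I\le X\le I\ \text{ on }\mathbf V_1. \tag{2.5}
$$

*Proof.* The concave function $\zeta\mapsto c_j\zeta(1+\delta_j-\zeta)$ has maximum 1 and equals $\delta_{j+1}$ at $\zeta=\delta_j$ and $\zeta=1$. The first assertion follows by induction.

The numbers $\theta_j=(1-\sqrt{\delta_j})/(1+\sqrt{\delta_j})$ satisfy $\theta_{j+1}=\theta_j^2$ and $\theta_0\le e^{-2/K}$. Hence $1-\delta_J\le4\theta_J\le4e^{-2n/K}\le\eta$. The bounds on $n$ hold because $\frac K2\log(4/\eta)>1$. □

## 3. Uzawa Algorithms with Variable Parameters

**Algorithm 3.1 (Uzawa method with variable parameters).** *Given $(u_0,p_0)$, compute for $k=1,2,\dots$*
$$
\begin{aligned}
u_k&=u_{k-1}+\beta_kA_0^{-1}(f-Au_{k-1}-B^*p_{k-1}),\\
p_k&=p_{k-1}+\alpha_kC_0^{-1}(Bu_k-g).
\end{aligned} \tag{3.1}
$$

We call the two lines the velocity update and the pressure update. Both the constant-parameter method and the residual reduction method of [3] have this form.

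Put $x_k=u-u_k$, $y_k=A_0^{-1}B^*(p-p_k)$ and $E_k=(x_k,y_k)\in\mathbf V\times\mathbf V_1$. Then
$$
E_k=P(\alpha_kS)\,U(\beta_k)E_{k-1},\qquad
U(\beta)=\begin{pmatrix}I-\beta\mathcal A&-\beta I\\0&I\end{pmatrix},\qquad
P(Y)=\begin{pmatrix}I&0\\Y&I\end{pmatrix}. \tag{3.2}
$$
We measure errors in the norm
$$
\|(x,y)\|_L^2=|x|^2+L^{-2}|y|^2.
$$

A rule for choosing the parameters has *decay length at most $N$* if
$$
\limsup_{k\to\infty}\|E_k\|_L^{1/k}\le e^{-1/N}
$$
for every problem in $\mathcal P$ and every initial guess. Let $N_{\mathbb R}$ and $N_{\mathbb C}$ be the infima of such $N$ over rules with real and complex values, respectively. A rule may depend in any way on the problem and the iterates.

With $\gamma=\|I-\beta\mathcal A\|$, the optimized factor $\rho$ of [3, Theorem 3.5] satisfies
$$
(1-\rho)\Bigl(1+\frac\gamma\rho\Bigr)=\frac{2(1-\gamma)}{K^2+1}. \tag{3.3}
$$
The best bound for $\gamma$ on $\mathcal P$ is $(1-L^{-2})^{1/2}$, obtained at $\beta=L^{-2}$. This gives the decay length $(2+o(1))L^2(K^2+1)$ as $L\to\infty$.

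Our construction starts from the following observation. For fixed real $b_0,c_0$, direct multiplication gives
$$
P\bigl((b_0-t^{-1})S\bigr)\,U(-c_0t^2)\,P(t^{-1}S)=P(b_0S-c_0S^2)+O(t),\qquad t\to0.
$$
Thus two nearly opposite pressure updates, separated by a small velocity update, perform one step of (2.4). We now nest this device.

A *word* $W$ is a finite formal product of factors $U(\beta)$ and $P(\alpha S)$ with real parameters. For a bounded operator $F$ on $\mathbf V$, let $W[F]$ be its value on $\mathbf V\times\mathbf V$ when $F$ replaces $\mathcal A$. We use two commuting operations on words:

- $W^\#$ is obtained by reversing the order of the factors and negating all parameters.
- $W^{(s)}$, for real $s\ne0$, is obtained by replacing each $\alpha$ by $s\alpha$ and each $\beta$ by $\beta/s$.

With $D_s=\operatorname{diag}(I,sI)$, a check on single factors gives
$$
W^\#[0]=W[0]^{-1},\qquad W^{(s)}[F]=D_s\,W[F/s]\,D_s^{-1}. \tag{3.4}
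$$
For $0<t\le1/8$, put $s_j=1-b_jt\in[1/2,1]$ and define
$$
W_0=P(S/M^2),\qquad Y_j=(W_j^\#)^{(s_j)}\,U(-c_jt)\,W_j,\qquad W_{j+1}=Y_j^{(1/t)}. \tag{3.5}
$$
The word $W_j$ consists of $2^j$ pressure updates alternating with $2^j-1$ velocity updates. Its pressure parameters have modulus at most $t^{-j}/M^2$.

**Lemma 3.2.** *There is an absolute constant $C_1\ge8$ with the following property. If $J\ge1$, $0<t\le C_1^{-J}$, $\tau\in\mathbb R\setminus\{0\}$ and $L\le|\tau|/(2t)$, then*
$$
\bigl\|D_\tau^{-1}\bigl(W_J^{(\tau)}[\mathcal A]-P(\tau\varphi_J(S))\bigr)D_\tau\bigr\|\le C_1^Jt\Bigl(1+\frac L{|\tau|}\Bigr) \tag{3.6}
$$
*in the operator norm of $\mathbf V\times\mathbf V$.*

*Proof.* Put $\epsilon_j=C_1^jt$, so that $t\le\epsilon_j\le1$ for $j\le J$. We prove by induction that
$$
\|W_j[0]-P(\varphi_j(S))\|\le\epsilon_j, \tag{3.7}
$$
$$
\|W[F]-W[0]\|\le\epsilon_j\|F\|\quad\text{for }W\in\{W_j,W_j^\#\},\ \ \|F\|\le\frac1{2t}. \tag{3.8}
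$$
For $j=0$ the left sides vanish. Assume both estimates for some $j<J$. The constants below do not depend on $C_1$.

When $F=0$, all entries are polynomials in $S$. By the spectral theorem we may replace $S$ by a point $\lambda$ of its spectrum, where $0\le\varphi_j\le1$. The matrix $Z=W_j[0]$ has determinant one. Its inverse is therefore its adjugate, and
$$
Z^{\pm1}=P(\pm\varphi_j)+O(\epsilon_j).
$$
Moreover,
$$
D_{s_j}^{-1}\,U(-c_jt)[0]=I+tG+O(t^2),\qquad G=\begin{pmatrix}0&c_j\\0&b_j\end{pmatrix}.
$$
By (3.4),
$$
Y_j[0]=D_{s_j}\bigl(I+tZ^{-1}GZ+O(t^2)\bigr).
$$
The lower left entry of $P(-\varphi_j)GP(\varphi_j)$ is $b_j\varphi_j-c_j\varphi_j^2=\varphi_{j+1}$. Thus $Y_j[0]=I+O(t)$, and its lower left entry is $t(\varphi_{j+1}+O(\epsilon_j))$. Conjugation by $D_{1/t}$ divides this entry by $t$, multiplies the upper right entry by $t$, and preserves the diagonal. Hence
$$
\|W_{j+1}[0]-P(\varphi_{j+1}(S))\|\le C\epsilon_j.
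$$

Next let $\|F\|\le1/2$. By (3.4), (3.7) and (3.8), each of the three factors of $Y_j[F]$ has norm at most $C$ and differs from its value at $0$ by at most $C\epsilon_j\|F\|$. Therefore
$$
\|Y_j[F]-Y_j[0]\|\le C\epsilon_j\|F\|.
$$
The same argument applies to $Y_j^\#=W_j^\#U(c_jt)W_j^{(s_j)}$. For $\|F\|\le1/(2t)$ we conclude that
$$
\|W_{j+1}[F]-W_{j+1}[0]\|\le t^{-1}\|Y_j[tF]-Y_j[0]\|\le C\epsilon_j\|F\|,
$$
and likewise for $W_{j+1}^\#$. Taking $C_1$ larger than these constants completes the induction.

Finally, (3.6) follows from (3.4), (3.7) and (3.8) with $F=\mathcal A/\tau$. □

## 4. A Periodic Relaxation Algorithm

Lemma 3.2 provides a well preconditioned pressure update at the price of about $K$ steps. Using it after every velocity update would give a decay length of order $L^2K$. We will instead take many velocity updates, followed by one proportionally larger pressure update. The next lemma analyzes such a cycle.

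**Lemma 4.1.** *There is an absolute constant $C_2\ge64$ with the following property. Let*
$$
L^{-1}\le\eta\le C_2^{-1},\qquad\beta=L^{-2},\qquad\beta\le h\le\sqrt\eta/L,\qquad\tau=hL^2/2,
$$
*and let $X$ be as in Lemma 2.1. Suppose that $\mathcal M=I+\frac{h-\beta}2\mathcal A+\Delta$, where*
$$
\|\Delta\|\le\eta,\qquad L\,|\operatorname{Im}(\Delta v,v)|\le\eta\operatorname{Re}(\mathcal Av,v)\quad\text{for all complex }v. \tag{4.1}
$$
*Define $T$ on $\mathbf V\times\mathbf V_1$ by*
$$
T(x,y)=(x^+,\,y+\tau Xx^+),\qquad x^+=x-h\mathcal M^{-1}(\mathcal Ax+y). \tag{4.2}
$$
*Then every operator $\widetilde T$ on this space with $\|\widetilde T-T\|_L\le(2C_2L^3)^{-1}$ satisfies*
$$
\|\widetilde T^j\|_L\le2C_2L^3\exp\Bigl(-\frac{jh}4(1-C_2\eta)\Bigr),\qquad j\ge0. \tag{4.3}
$$

*Proof.* Put $r=(1-C_2\eta)/4\in[0,1/4]$. It suffices to prove
$$
\|E\|_L\le\frac{C_2}{h\eta}\,\|(z-T)E\|_L\qquad\text{for all }E\text{ and all }|z|\ge e^{-hr}. \tag{4.4}
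$$
Indeed, $h\eta\ge L^{-3}$, so (4.4) implies $\|E\|_L\le2C_2L^3\|(z-\widetilde T)E\|_L$ for these $z$. A spectral point of largest modulus is an approximate eigenvalue, so the spectrum of $\widetilde T$ lies in $|z|<e^{-hr}$. Cauchy's formula on $|z|=e^{-hr}$ then gives (4.3).

In the proof of (4.4), the constants $C$ do not depend on $C_2$.

*Reduction to $z$ near 1.* Let $\omega=hL\le\sqrt\eta\le1/8$. Then $\|\mathcal M^{\pm1}\|\le2$, and (4.2) gives $\|T-I\|_L\le3\omega$. Since $\omega\ge h$, this proves (4.4) when $|z-1|\ge4\omega$.

Assume now that $|z-1|<4\omega$, and set
$$
s=\frac2h\,\frac{z-1}{z+1}.
$$
We have $|z|^2\ge1-2hr$ and $|z+1|^2=2+2|z|^2-|z-1|^2\ge4-17\eta$. Consequently,
$$
|s|\le6L,\qquad\operatorname{Re}s=\frac2h\,\frac{|z|^2-1}{|z+1|^2}\ge-r-2\eta. \tag{4.5}
$$

*The resolvent equations.* Write $E=(x,y)$ and $(z-T)E=(f_1,f_2)$, and put $\Phi=\|(f_1,f_2)\|_L/h$. Since $x^+=zx-f_1$,
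$$
\frac{z-1}h\mathcal Mx+\mathcal Ax+y=\frac1h\mathcal Mf_1,\qquad(z-1)y=\tau zXx+f_2-\tau Xf_1.
$$
Introduce
$$
\sigma=\frac{L^2}2,\qquad v=\frac{2y}{z+1}+\frac{\omega^2s}8Xx\in\mathbf V_1,\qquad\Delta'=\Delta-\frac{\omega^2}8X.
$$
Multiply the first equation by $2/(z+1)=1-hs/2$. In the second, use $4z+(z-1)^2=(z+1)^2$. We obtain
$$
\Bigl(1-\frac{\beta s}2\Bigr)\mathcal Ax+sx+s\Delta'x+v=f_3,\qquad sv=\sigma Xx+f_4, \tag{4.6}
$$
where $|f_3|\le C\Phi$, $|f_4|\le CL\Phi$ and $\|\Delta'\|\le2\eta$.

Let $X^{-1}$ denote the inverse of $X$ on $\mathbf V_1$, and put
$$
\mathcal E=|x|^2+\sigma^{-1}(X^{-1}v,v).
$$
Then $|v|\le L\sqrt{\mathcal E}$ and $\|E\|_L\le C\sqrt{\mathcal E}$.

*The energy estimate.* The second equation of (4.6) gives
$$
(v,x)=(X^{-1}v,Xx)=\bar s\,\sigma^{-1}(X^{-1}v,v)+O(\Phi\sqrt{\mathcal E}).
$$
Testing the first equation with $x$ and taking real parts, we get
$$
\begin{aligned}
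&\operatorname{Re}(\mathcal Ax,x)-\frac\beta2\operatorname{Re}\bigl[s(\mathcal Ax,x)\bigr]-\operatorname{Im}s\,\operatorname{Im}(\Delta x,x)\\
&\qquad+\bigl(\mathcal E+\operatorname{Re}(\Delta'x,x)\bigr)\operatorname{Re}s\le C\Phi\sqrt{\mathcal E}.
\end{aligned} \tag{4.7}
$$

We also test it with $\frac\beta2(v-\mathcal Ax)$, a vector of norm at most $\sqrt{\mathcal E}/L$. The terms $\frac{\beta s}2\mathcal Ax$ and $s\Delta'x$ have norms at most $3|x|$ and $12L\eta|x|$, so together they contribute at most $15\eta\mathcal E$. For the other terms we use
$$
\operatorname{Re}(\mathcal Ax+v,v-\mathcal Ax)=|v|^2-|\mathcal Ax|^2,\qquad|s(x,v)|=|(x,sv)|\le\sigma|x|^2+|x|\,|f_4|.
$$
The result is
$$
\frac\beta2\bigl(|v|^2-|\mathcal Ax|^2-\sigma|x|^2\bigr)-\frac\beta2\operatorname{Re}\bigl[s(x,\mathcal Ax)\bigr]\le15\eta\mathcal E+C\Phi\sqrt{\mathcal E}. \tag{4.8}
$$
When (4.7) and (4.8) are added, the imaginary part of $(\mathcal Ax,x)$ cancels. This leaves
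$$
\begin{aligned}
&\operatorname{Re}(\mathcal Ax,x)-\operatorname{Im}s\,\operatorname{Im}(\Delta x,x)+\frac\beta2\bigl(|v|^2-|\mathcal Ax|^2-\sigma|x|^2\bigr)\\
&\qquad+\mathcal E'\operatorname{Re}s\le15\eta\mathcal E+C\Phi\sqrt{\mathcal E},
\end{aligned}
$$
where $\mathcal E'=\mathcal E+\operatorname{Re}(\Delta'x,x)-\beta\operatorname{Re}(\mathcal Ax,x)$ satisfies $|\mathcal E'-\mathcal E|\le3\eta\mathcal E$.

By (2.1), (4.1) and (4.5), the first two terms have sum at least $(1-6\eta)|x|^2$. Since $\beta L^2=1$ and $\beta\sigma=1/2$, the third is at least
$$
\frac{1-\eta}4\,\sigma^{-1}(X^{-1}v,v)-\frac34|x|^2.
$$
The fourth is at least $-(r+C\eta)\mathcal E$. Therefore
$$
\Bigl(\frac14-r-C\eta\Bigr)\mathcal E\le C\Phi\sqrt{\mathcal E}.
$$
As $1/4-r=C_2\eta/4$, a sufficiently large $C_2$ gives (4.4). □

We next show that repeated velocity updates satisfy (4.1).

**Lemma 4.2.** *There is an absolute constant $C_3\ge1$ with the following property. Let $\beta=L^{-2}$ and $h=\ell\beta$, where $\ell\ge1$ is an integer with $\theta:=H^{1/2}\ell^2/L^2\le1/4$. Then*
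$$
U(\beta)^\ell(x,y)=\bigl(x-h\mathcal M^{-1}(\mathcal Ax+y),\,y\bigr),\qquad\mathcal M=I+\frac{h-\beta}2\mathcal A+\Delta,
$$
*and (4.1) holds for every $\eta\ge C_3\theta$.*

*Proof.* Each velocity update multiplies $\mathcal Ax+y$ by $I-\beta\mathcal A$. Hence $\mathcal M=\psi(h\mathcal A)$, where
$$
\psi(\zeta)=\frac\zeta{1-(1-\zeta/\ell)^\ell}=1+\frac{\ell-1}{2\ell}\zeta+\sum_{j\ge2}\psi_j\zeta^j
$$
has real coefficients.

For $|\zeta|\le1$, both $1-(1-\zeta/\ell)^\ell$ and $1-e^{-\zeta}$ differ from $\zeta$ by at most $(e-2)|\zeta|^2$. They differ from each other by at most $C/\ell$. Thus $\psi$ is analytic on the closed unit disc, and on its boundary
$$
|\psi(\zeta)|\le C,\qquad\Bigl|\psi(\zeta)-\frac\zeta{1-e^{-\zeta}}\Bigr|\le\frac C\ell.
$$
The function $\zeta/(1-e^{-\zeta})-\zeta/2$ is even. Cauchy's estimates therefore give $|\psi_j|\le C$ for all $j$, and $|\psi_j|\le C/\ell$ for odd $j\ge3$.

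Put $\omega=hL=\ell/L\le1/2$. Then $\Delta=\sum_{j\ge2}\psi_j(h\mathcal A)^j$ has norm at most $C\omega^2$. The sum of its odd terms has norm at most $C\omega^3/\ell=C\omega^2/L$.

For the even terms, split $\mathcal A=\mathcal A_s+\mathcal A_a$ into its symmetric and skew parts. Then $I\le\mathcal A_s\le HI$ and $\|\mathcal A_a\|\le L$. Since $|\mathcal A_sv|^2\le H(\mathcal A_sv,v)$ and $|v|^2\le(\mathcal A_sv,v)$,
$$
|\operatorname{Im}(\mathcal A^2v,v)|=2|\operatorname{Im}(\mathcal A_av,\mathcal A_sv)|\le2L\sqrt H\operatorname{Re}(\mathcal Av,v).
$$
For even $j\ge4$, the operator $\mathcal A_a^j$ is symmetric, so
$$
|\operatorname{Im}(\mathcal A^jv,v)|\le\|\mathcal A^j-\mathcal A_a^j\|\,|v|^2\le jHL^{j-1}|v|^2.
$$
Summing over $j$ yields
$$
L|\operatorname{Im}(\Delta v,v)|\le C\bigl(\omega^2+\omega^2\sqrt H+\omega^4H\bigr)\operatorname{Re}(\mathcal Av,v)\le C\theta\operatorname{Re}(\mathcal Av,v).\qquad\square
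$$

Fix the absolute constant $\eta_0=\min\{(2C_2)^{-1},C_3^{-2}\}$.

**Algorithm 4.3 (Periodic Relaxation Method, PRM).** *If $L<1/\eta_0$, first replace $L$ by $1/\eta_0$.*

**Step 0.** *Set $\xi=H^{1/4}K/L$ and $\eta=\min\{\eta_0,\sqrt\xi\}$. Take $n=2^J$ from Lemma 2.1, and put*
$$
\ell=\bigl\lfloor(\eta/C_3)^{1/2}LH^{-1/4}\bigr\rfloor,\qquad\tau=\ell/2,\qquad t=(24C_2C_1^JL^5)^{-1}.
$$

**Step 1.** *Perform $\ell$ velocity updates with $\beta=L^{-2}$.*

**Step 2.** *Perform the updates of the word $W_J^{(\tau)}$ from right to left, and return to Step 1.*

PRM is Algorithm 3.1 with real parameters of period $\ell+n-1$. The first $\ell-1$ steps of each period have $\alpha_k=0$. The parameters depend only on $L,H,m,M$. Our main convergence result is the following.

**Theorem 4.4.** *Assume (2.1) and (2.2), and let $\xi=H^{1/4}K/L$. For every initial guess, and every $k$ that is a multiple of the period, PRM satisfies*
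$$
\|E_k\|_L\le CL^3e^{-k/N}\|E_0\|_L, \tag{4.9}
$$
*where*
$$
N\le4L^2\bigl(1+C\sqrt\xi+C\xi\bigr). \tag{4.10}
$$
*In particular, its decay length is at most $C(L^2+H^{1/4}LK)$. The pressure parameters satisfy $M^2|\alpha_k|\le\exp(C\log^2(2LK))$.*

*Proof.* Suppose first that $L\ge1/\eta_0$. Since $\xi\ge1/L$, we have $\eta\ge1/L$. Since $H\le L$,
$$
(\eta/C_3)^{1/2}LH^{-1/4}\ge C_3^{-1/2}\eta^{-1/4}\ge1,
$$
so $\ell\ge1$. Put $h=\ell/L^2$. Then $L^{-2}\le h\le\sqrt\eta/L$ and $C_3H^{1/2}\ell^2/L^2\le\eta$. By Lemma 4.2, the operator
$$
T=P(\tau X)\,U(L^{-2})^\ell
$$
satisfies the hypotheses of Lemma 4.1.

The error operator for one period is $\widetilde T=W_J^{(\tau)}[\mathcal A]\,U(L^{-2})^\ell$. We have $1/2\le\tau\le L$, so passing from the norm in (3.6) to $\|\cdot\|_L$ costs a factor at most $L/\tau\le2L$. Also $\|U(L^{-2})^\ell\|_L\le2$. Lemma 3.2 gives
$$
\|\widetilde T-T\|_L\le2\cdot2L\cdot C_1^Jt\,(1+2L)\le12L^2C_1^Jt=(2C_2L^3)^{-1}. \tag{4.11}
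$$
Lemma 4.1 now proves (4.9) with
$$
N=\frac{4(\ell+n-1)}{h(1-C_2\eta)}\le4L^2(1+2C_2\eta)\Bigl(1+\frac n\ell\Bigr).
$$
By Lemma 2.1,
$$
\frac n\ell\le C\eta^{-1/2}\log(4/\eta)\,\xi\le\frac{C\xi}\eta\le C(\sqrt\xi+\xi).
$$
Together with $\eta\le\sqrt\xi$ and $2C_2\eta\le1$, this proves (4.10). The steps of an incomplete period multiply the error by a factor bounded independently of $k$, so the decay length is at most $N$.

The bound on the parameters follows from $M^2|\alpha_k|\le\tau t^{-J}$, because both $J$ and $\log(1/t)$ are at most $C\log(2LK)$.

If $L<1/\eta_0$, apply what has been proved with $1/\eta_0$ in place of $L$. The norms change by absolute factors, and $N\le CK\le CL^2\xi$. □

The construction also improves (3.3) on a particular problem for which $\gamma=\|I-\beta\mathcal A\|$ is well below its worst-case value. Take $\eta=1/2$ in Lemma 2.1. Then $P(\tau X)U(\beta)$ is the constant-parameter error operator for another inner product on $Q$, in which $K^2\le2$. By (3.3), a suitable $\tau$ makes its spectral radius at most $1-(1-\gamma)/3$. Lemma 3.2 and upper semicontinuity of the spectral radius give a cycle of $n$ steps with spectral radius at most $1-(1-\gamma)/4$. The order $K^2/(1-\gamma)$ is thereby reduced to $K/(1-\gamma)$.

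The next theorem gives bounds that do not involve $H$. We use the following result of Suzuki [13] and Yoshida [14]. For every integer $q\ge1$ there are an integer $r$, real numbers $\kappa_i,\kappa_i'$ and a constant $C(q)$ such that
$$
\bigl\|e^{\kappa_r'G_2}e^{\kappa_rG_1}\cdots e^{\kappa_1'G_2}e^{\kappa_1G_1}-e^{G_1+G_2}\bigr\|\le C(q)\delta^{q+1} \tag{4.12}
$$
for all bounded operators with $\|G_1\|,\|G_2\|\le\delta\le1$.

**Theorem 4.5.** *Assume (2.1) and (2.2), with any $H\le L$.*

(i) *For every $\varepsilon>0$ there is a periodic real parameter sequence, depending only on $\varepsilon,L,m,M$, for which (4.9) holds with $N\le C_\varepsilon(L^2+L^{1+\varepsilon}K)$.*

(ii) *There is a periodic sequence with real $\alpha_k$ and complex $\beta_k$, depending only on $L,m,M$, for which (4.9) holds with $N\le CL(K+\log L)$.*

*Proof.* (i) Take $X$ from Lemma 2.1 with $\eta=1/2$, and define
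$$
G_1(x,y)=(-\mathcal Ax-y,\,0),\qquad G_2(x,y)=\bigl(0,\,\tfrac12L^2Xx\bigr).
$$
Then $\|G_i\|_L\le2L$, $U(\beta)=I+\beta G_1$ and $e^{sG_2}=P(sL^2X/2)$.

We use a quadratic form with a cross term, as is usual for primal-dual flows (see, e.g., [9]):
$$
\mathcal L(x,y)=|x|^2+2L^{-2}(X^{-1}y,y)+L^{-2}(x,y).
$$
It satisfies $\frac12\|E\|_L^2\le\mathcal L(E)\le\frac92\|E\|_L^2$. Along real solutions of $E'=(G_1+G_2)E$,
$$
\begin{aligned}
\mathcal L'&=-2(\mathcal Ax,x)-L^{-2}(\mathcal Ax,y)-L^{-2}|y|^2+\tfrac12(Xx,x)\\
&\le-|x|^2-\tfrac12L^{-2}|y|^2\le-\mathcal L/9.
\end{aligned}
$$
For $0<h\le1$, the operator $e^{h(G_1+G_2)}$ therefore has norm at most $e^{-h/18}\le1-h/20$ with respect to $\mathcal L^{1/2}$.

Fix $q\ge1/\varepsilon$. We make three approximations of this operator, each with error at most $h/100$ in that norm.

1. Apply (4.12) to $hG_1$ and $hG_2$. The error is at most $C(q)(hL)^{q+1}$, so we may take $h=c(q)L^{-1-1/q}$ with $c(q)>0$ small.
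2. Replace each $e^{\kappa_ihG_1}$ by $U(\kappa_ih/\ell)^\ell$. Since $\|e^G-(I+G/\ell)^\ell\|\le\|G\|^2e^{\|G\|}/\ell$, the total error is at most $C(q)h^2L^2/\ell$. We may take $\ell=\lceil100C(q)hL^2\rceil$.
3. Replace each $e^{\kappa_i'hG_2}$ with $\kappa_i'\ne0$ by $W_J^{(\tau_i)}[\mathcal A]$, where $\tau_i=\kappa_i'hL^2/2$. By Lemma 3.2, the error tends to zero with $t$, uniformly on $\mathcal P$.

The resulting cycle has at most $r(\ell+n)$ steps and contracts $\mathcal L^{1/2}$ by the factor $1-h/50$. Thus
$$
N\le50r(\ell+n)/h\le C(q)\bigl(L^2+L^{1+1/q}K\bigr).
$$

(ii) As before, we may assume $L\ge1/\eta_0$. Let $\eta=\eta_0$, $\beta=L^{-2}$, $h=\sqrt\eta/L$ and $\tau=hL^2/2$. Put $q=\lceil\log_4(2L/\eta)\rceil$, and factor
$$
1-h\zeta\sum_{j=0}^{q-1}\Bigl(-\frac{h-\beta}2\zeta\Bigr)^j=\prod_{j=1}^q(1-\beta_j\zeta)
$$
over $\mathbb C$. With $Z=\frac{h-\beta}2\mathcal A$, the velocity updates with parameters $\beta_1,\dots,\beta_q$ produce $x^+$ in (4.2) for
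$$
\mathcal M=(I+Z)\bigl(I-(-Z)^q\bigr)^{-1}.
$$
Since $\|Z\|\le1/4$, we have $\|\Delta\|\le2\cdot4^{-q}\le\eta/L$, which implies (4.1).

Follow these updates by $W_J^{(\tau)}$, with $J$ from Lemma 2.1 and $t=(24C_2C_1^JL^5)^{-1}$. Estimate (4.11) holds unchanged. Lemma 4.1 gives
$$
N\le8(q+n-1)/h\le CL(K+\log L).\qquad\square
$$

## 5. Lower Bounds

In each part of the next theorem, one problem serves for all parameter choices. Parts (i) and (ii) therefore cover adaptive rules, including the residual reduction method of [3]. Part (ii) adapts the path graph construction used for lower bounds in decentralized optimization; see [7, 10]. Part (iii) is included to show that the gain in Section 4 requires variable parameters.

**Theorem 5.1.** *Let $L\ge2$ and $\mu=\sqrt{L^2-1}$. For each of the following statements there is a problem satisfying (2.1) and (2.2) with $H=1$ for which it holds.*

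(i) *For a suitable initial guess with $E_0\ne0$, all real parameter sequences and all $k$,*
$$
\|E_k\|_L\ge(1-L^{-2})^{k/4}\|E_0\|_L.
$$

(ii) *Suppose that $d=\lfloor K/3\rfloor\ge1$. For the zero initial guess, all complex parameter sequences and all $k$,*
$$
|u-u_k|\ge\exp\Bigl(-\frac3\mu-\frac{3k}{2\mu d}\Bigr)|u|>0.
$$

(iii) *For all constant real parameters, the spectral radius of the error operator exceeds $1-2/(L^2K)$.*

*Proof.* (i) Let $\mathbf V=Q=\mathbb C^2$, regarded as real spaces. Let $\mathcal A$ be multiplication by $1+i\mu$, and let $B=MI$. Denote by $Z_k$ the complex $2\times2$ matrix with rows $x_k$ and $y_k/L$, and choose the initial guess so that $Z_0=I$. By (3.2),
$$
|\det Z_k|^2=\prod_{j=1}^k(1-2\beta_j+\beta_j^2L^2)\ge(1-L^{-2})^k.
$$
Now $\|E_k\|_L$ is the Frobenius norm of $Z_k$, so $\|E_k\|_L^2\ge2|\det Z_k|$. Since $\|E_0\|_L^2=2$, the claim follows.

(ii) Let $\mathbf V=\ell^2(\mathbb N)^{3d}$ and $Q=\ell^2(\mathbb N)^{3d-1}$. We call the $3d$ components of a vector in $\mathbf V$ its nodes. Set $(Bv)_i=\frac M2(v_{i+1}-v_i)$. The spectrum of $BB^*$ consists of the numbers
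$$
M^2\sin^2\frac{j\pi}{6d},\qquad1\le j<3d.
$$
They lie in $[M^2/(3d)^2,M^2]$, so (2.2) holds.

Let $R_1$ act on $\ell^2(\mathbb N)$ by $(w_j,w_{j+1})\mapsto(w_{j+1},-w_j)$ for each odd $j$. Let $R_2$ do the same for each even $j$ and annihilate the first coordinate. Define $\mathcal A$ to be $I+\mu R_1$ at the first $d$ nodes, $I$ at the middle $d$ nodes, and $I+\mu R_2$ at the last $d$ nodes. Then (2.1) holds with $H=1$.

Take $g=0$, and let $f$ be the first unit vector at every node. The solution has the form $u=(w,\dots,w)$. Summing the first equation of (2.3) over the nodes gives
$$
w_j+\frac\mu3(w_{j+1}-w_{j-1})=\begin{cases}1,&j=1,\\0,&j\ge2,\end{cases}\qquad w_0=0.
$$
The square summable solution is $w_j=w_1\theta^{j-1}$, where $w_1\ne0$ and
$$
\theta=\exp\Bigl(-\operatorname{arsinh}\frac3{2\mu}\Bigr)\ge e^{-3/(2\mu)}.
$$

For the zero initial guess,
$$
u_k\in\operatorname{span}\{f,\ u_i,\ \mathcal Au_i,\ Su_i:\ i<k\}. \tag{5.1}
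$$
The operator $S$ couples only adjacent nodes and preserves the coordinate index. The operator $\mathcal A$ preserves the node and changes the coordinate index by at most one.

Let $k_j$ be the first step at which a coordinate of index at least $j$ is nonzero at some node. Let $j\ge2$. Before step $k_{j+1}$, coordinate $j$ can originate only from coordinate $j-1$, and only in one of the two outer groups of nodes. It can produce coordinate $j+1$ only in the other outer group. Hence $k_{j+1}\ge k_j+d$. All coordinates of $u_k$ with index greater than $k/d+2$ therefore vanish, and $|u-u_k|\ge\theta^{k/d+2}|u|$.

(iii) Use the problem in (i) with $B=\operatorname{diag}(m,M)$. We may assume that the spectral radius is less than one. For $\lambda\in\{m^2,M^2\}$, write the eigenvalues of the corresponding $2\times2$ block as $1-\zeta_1$ and $1-\zeta_2$. Then
$$
\zeta_1\zeta_2=\alpha\beta\lambda,\qquad\zeta_1+\zeta_2=\beta(1+i\mu)+\alpha\beta\lambda.
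$$
The determinant $1-\beta(1+i\mu)$ has modulus less than one, so $\beta>0$. The $\zeta_j$ have positive real parts and a real product. We can thus write $\zeta_1=r_1e^{i\phi}$ and $\zeta_2=r_2e^{-i\phi}$, with $0\le\phi<\pi/2$ and $0<r_j<2\cos\phi$. Taking imaginary and real parts of their sum gives
$$
(r_1-r_2)\sin\phi=\beta\mu,\qquad\beta-(r_1-r_2)\cos\phi=r_2(2\cos\phi-r_1)>0.
$$
Hence $r_1>r_2$ and $\tan\phi>\mu$, that is, $\cos\phi<1/L$.

For $\lambda=M^2$ this yields $\alpha\beta M^2=r_1r_2<4/L^2$. For $\lambda=m^2$ we then have $r_2^2<\alpha\beta m^2<4/(LK)^2$, and
$$
|1-\zeta_2|\ge1-r_2\cos\phi>1-\frac2{L^2K}.\qquad\square
$$

Combining the upper and lower bounds determines the optimal decay length in the following cases.

**Corollary 5.2.** *Let $L\ge2$ and $\xi=H^{1/4}K/L$.*

(i) *For every $\varepsilon>0$,*
$$
c\,(L^2+LK)\le N_{\mathbb R}\le\min\bigl\{C(L^2+H^{1/4}LK),\ C_\varepsilon(L^2+L^{1+\varepsilon}K)\bigr\}.
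$$
*In particular, $N_{\mathbb R}$ has order $L^2+LK$ when $H$ is bounded.*

(ii) *We have $4(L^2-1)\le N_{\mathbb R}\le4L^2(1+C\sqrt\xi+C\xi)$. Hence $N_{\mathbb R}=(4+o(1))L^2$ as $\xi\to0$. This holds for every $H\le L$ if $K=o(L^{3/4})$.*

(iii) *If $K\ge\max\{3,\log L\}$, then $cLK\le N_{\mathbb C}\le CLK$.*

*Proof.* Since $-\log(1-L^{-2})\le(L^2-1)^{-1}$, Theorem 5.1(i) gives $N_{\mathbb R}\ge4(L^2-1)$. Theorem 5.1(ii) gives
$$
N_{\mathbb R}\ge N_{\mathbb C}\ge\tfrac23\sqrt{L^2-1}\,\lfloor K/3\rfloor.
$$
The upper bounds are Theorems 4.4 and 4.5. □

The proof of Theorem 5.1(ii) uses only (5.1). In case (iii) of the corollary, Algorithm 3.1 therefore has optimal order among all methods satisfying (5.1), including those that store every previous iterate.

## 6. Discretization and the Oseen Problem

The upper bounds apply to any pair of subspaces $\mathbf V_h\subset\mathbf V$, $Q_h\subset Q$ with discrete inf-sup constant $m_h>0$. The constants $L,H,M$ are inherited from the continuous problem, and $K=M/m_h$.

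Consider the Oseen problem with viscosity $\nu\le1$, scaled and antisymmetrized as in [3, Section 6]. There $a(v,v)=a_0(v,v)$, so $H=1$. We may take $M=1$, and $L=O(1/\nu)$ for a fixed smooth convection field. Estimate (3.3) gives a decay length $O(\nu^{-2}m_h^{-2})$, whereas Theorem 4.4 gives
$$
N=O\bigl(\nu^{-2}+\nu^{-1}m_h^{-1}\bigr).
$$
Thus a pair that is not uniformly stable has a bound of the same order as a stable pair, provided $m_h\ge c\nu$.

Step 2 of PRM relies on cancellation between large pressure updates. We make no claim about its behavior in fixed precision, and (4.9) applies only at the ends of periods. If one is willing to leave the recursion (3.1), Step 2 can be replaced by
$$
p\leftarrow p+\tau\,\chi(S_0)\,C_0^{-1}(Bu-g),\qquad\chi(\lambda)=\frac{\varphi_J(\lambda)}\lambda,\qquad S_0=C_0^{-1}BA_0^{-1}B^*.
$$
This takes $n-1$ applications of $S_0$ and does not involve $t$. Its error operator is exactly $P(\tau X)$, so the same estimate per period follows from Lemma 4.1 with $\widetilde T=T$.

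## 7. Conclusion

In exact arithmetic, periodic real parameters lower the worst-case decay length of the nonsymmetric Uzawa algorithm from the order $L^2K^2$ guaranteed in [3] to $O(L^2+H^{1/4}LK)$. For $L\ge2$ and bounded $H$, this order is optimal among all real parameter rules. When $H^{1/4}K=o(L)$, the leading term $4L^2$ is optimal as well.

Two gaps remain. For unbounded $H$, our real upper bound exceeds the lower bound by a factor $L^\varepsilon$ in the term $LK$. For complex parameters, the bounds match only when $K$ is at least of order $\log L$. We also do not know whether positive parameters, or parameters of moderate size, can attain these rates.
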